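# A Short Proof of the Spherical Deconvolution Theorem for Multivariate Stable Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Pivato and Seco. For $\alpha\in(0,2)$, $\alpha\ne1$, the theorem recovers a square-integrable spectral density of an $\alpha$-stable law from its log-characteristic function, and bounds the truncation error when that density is smooth. One Gaussian identity replaces the representation theory and special functions of earlier proofs.

**Keywords:** *Stable Distribution; Spectral Measure; Spherical Harmonic; Cosine Transform; Deconvolution.*

# Introduction

**Stable distributions** are the laws whose shape is preserved when independent copies are added. Up to translation, a non-Gaussian stable law on $\mathbb R^D$ is described by two data:

- **An exponent** $\alpha\in(0,2)$, which governs the size of its large values.
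- **A spectral measure** $\Gamma$ on the unit sphere $\mathbb S=\mathbb S^{D-1}$, which governs their direction.

Throughout, $\alpha\in(0,2)$ and $\alpha\neq1$. With the sign convention of [7], put
$$\eta(t)=-|t|^\alpha\bigl(1+i\,\mathcal B_\alpha\operatorname{sign}t\bigr),\qquad \mathcal B_\alpha=\tan(\pi\alpha/2)\ne0 .$$

**Theorem 1** *The characteristic function of an $\alpha$-stable law on $\mathbb R^D$ has the form*
$$\exp\Bigl(i\langle\mu,\xi\rangle+\int_{\mathbb S}\eta(\langle\xi,s\rangle)\,d\Gamma(s)\Bigr),$$
*where $\mu\in\mathbb R^D$ and $\Gamma$ is a finite nonnegative measure on $\mathbb S$.*

**Proof:** This is [9, §2.3], after the reflection $s\mapsto-s$. □

Translation affects none of our estimates, so we take $\mu=0$, as in [7]. Let $\mathfrak L$ be the uniform probability measure on $\mathbb S$. For $h\in L^1(\mathbb S)$, define
$$\Phi_h(\xi)=\int_{\mathbb S}\eta(\langle\xi,s\rangle)\,h(s)\,d\mathfrak L(s),\qquad 
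F_h(x)=(2\pi)^{-D}\int_{\mathbb R^D}e^{-i\langle x,\xi\rangle}e^{\Phi_h(\xi)}\,d\xi,$$
the latter whenever $e^{\Phi_h}$ is integrable. If $h\geq0$, then $F_h$ is the density of the stable law with spectral measure $h\mathfrak L$. When $\Gamma=\gamma\mathfrak L$, the restriction $\mathbf g=\Phi_\gamma|_{\mathbb S}$ is called the **spherical log-characteristic function**. One can estimate $\mathbf g$ from data, and one wants to find $\gamma$.

**Theorem 2** *Let $\alpha\in(0,2)$, $\alpha\ne1$. For $n\ge0$ there are kernels $\mathcal Z_n:\mathbb S\times\mathbb S\to\mathbb R$, depending only on $D$, and constants $A_n\neq0$, depending only on $D$ and $\alpha$, with the following properties. Consider any $\alpha$-stable law on $\mathbb R^D$ with a density $F$, spectral measure $\gamma\mathfrak L$ where $\gamma\in L^2(\mathbb S)$, and spherical log-characteristic function $\mathbf g$.*

1. *The functions*
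$$\gamma_n(s)=\frac1{A_n}\int_{\mathbb S}\mathcal Z_n(s,\sigma)\,\mathbf g(\sigma)\,d\mathfrak L(\sigma)$$
*are real and mutually orthogonal, and $\gamma=\sum_{n\ge0}\gamma_n$ in $L^2(\mathbb S)$.*

2. *Put $\gamma^{[N]}=\sum_{n\le N}\gamma_n$. Then $F^{[N]}=F_{\gamma^{[N]}}$ is defined for all large $N$. If $\gamma\in C^{2M}(\mathbb S)$ for an integer $M\ge0$, then*
$$\|F-F^{[N]}\|_\infty=o(N^{-2M}),$$
*and, when the $F^{[N]}$ are probability densities, $\|F-F^{[N]}\|_p\to0$ for all $p\in[1,\infty]$.*

3. *If $\gamma\in C^{2M}(\mathbb S)$, then in fact $\|F-F^{[N]}\|_p=o(N^{-2M})$ for all $p\in[1,\infty]$, whether or not the $F^{[N]}$ are probability densities.*

**Proof:** See Theorem 6 for Part 1, Corollary 9 for Part 2, and Corollary 11 for Part 3. □

Parts 1 and 2 are the main theorem of Pivato and Seco [7, Theorem 2]. Their series is numbered from $1$. Ours is numbered by degree, and shifting the index changes no assertion. They also formally admit $\alpha=0$, but that case is vacuous: the characteristic function would have constant nonzero modulus off the origin, so no density would exist.

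The statement in [7] presupposes that each $F^{[N]}$ is a probability density. This can fail (see the Example in §4), which is why we add Part 3. Parts 1 and 2 do not depend on it.

The proof is simpler than its predecessors in three ways:

1. Convolution by $\eta$ is symmetric, and completing a square shows that it is triangular on polynomials. It is therefore diagonal. No prior theory of spherical harmonics is needed, not even the Funk–Hecke formula.
2. The constants $A_n$ are shown to be nonzero without evaluating any integral. One recurrence covers all degrees and all dimensions.
3. The convergence assertions of [7] reduce to Parseval's identity, Fourier inversion and dominated convergence.

**Organization of this Paper:** §1 describes earlier proofs and the ideas we borrow. In §2 we diagonalize the Laplacian and convolution by $\eta$. The inversion formula follows in §3, and the error bounds in §4.

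## 1 Summary of Previous Work

Pivato and Seco [7] decompose $L^2(\mathbb S)$ by the spectral theory of the Laplacian. They prove that its eigenspaces are irreducible under rotations, apply Schur's lemma to convolution operators, and express the projections through Gegenbauer polynomials. The passage from spectral densities to probability densities is quoted from Pivato's thesis. Their paper does not verify that the divisors $A_n$ are nonzero.

The closest complete treatment of Part 1 that we know is that of Chi [3, Theorem 1 and Corollary 2]. Chi writes $A_n$ as a Gegenbauer integral by the Funk–Hecke formula, and evaluates it using a hypergeometric representation and Gauss's summation theorem. For even $n$, these numbers are, up to sign, the classical multipliers of the $\alpha$-cosine transform. That transform is usually analysed by the Funk–Hecke formula or by Fourier transforms of homogeneous distributions; see [6, 8], and [5] for a recent application to stable operators. We claim no novelty for the values of the $A_n$.

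Our ingredients also have precedents. Integrating a homogeneous function against a Gaussian times a harmonic polynomial is the classical use of Hecke's identity [12, Ch. III, §3]. Proposition 5 is a variant which needs neither harmonicity nor a Fourier transform. Lemma 3 is a familiar principle for Markov operators with polynomial eigenfunctions [1, 4]. Proposition 7 is the usual Sobolev estimate. Uniform comparison of stable densities through their characteristic functions appears in [2], and the $L^1$ step of Corollary 9 is Scheffé's argument. Lemma 10 uses the standard separation of small and large jumps, as in [11]. Our contribution is to combine these devices into a short, complete proof.

## 2 Polynomials, Laplacians, and Convolution on Spheres

Let $\mathcal P_n$ be the space of restrictions to $\mathbb S$ of complex polynomials of degree at most $n$, with $\mathcal P_{-1}=\{0\}$. Let $\mathcal H_n$ be the orthogonal complement of $\mathcal P_{n-1}$ in $\mathcal P_n$. By the Stone–Weierstrass theorem,
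$$L^2(\mathbb S)=\bigoplus_{n\ge0}\mathcal H_n. \tag{1}$$
The spaces $\mathcal P_n$ and $\mathcal H_n$ are finite-dimensional and closed under complex conjugation.

Call an operator $Q$ **symmetric** if $\int (Qf)\,h\,d\mathfrak L=\int f\,(Qh)\,d\mathfrak L$ for all $f,h$ in its domain. There is no conjugation in this definition.

**Lemma 3** (Triangular and symmetric implies diagonal)

*Let $Q$ be a symmetric linear operator on $\bigcup_n\mathcal P_n$. Suppose there are constants $c_n$ such that $Qq-c_nq\in\mathcal P_{n-1}$ for every $n\ge 0$ and every monomial $q$ of degree $n$. Then $QY=c_nY$ for all $Y\in\mathcal H_n$.*

**Proof:** By hypothesis, $Q-c_n$ maps $\mathcal P_n$ into $\mathcal P_{n-1}$. So $f=(Q-c_n)Y$ and $(Q-c_n)\bar f$ both lie in $\mathcal P_{n-1}$. Hence
$$\int|f|^2\,d\mathfrak L=\int Y\,(Q-c_n)\bar f\,d\mathfrak L=0.\qquad\square$$

The **Laplacian** on $\mathbb S$ is $\Delta=\sum_{j<k}R_{jk}^2$, where $R_{jk}=x_j\partial_k-x_k\partial_j$. Each $R_{jk}$ generates rotations, which preserve $\mathfrak L$, so $\int R_{jk}(fh)\,d\mathfrak L=0$. Thus $\Delta$ is symmetric on $C^2(\mathbb S)$.

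**Corollary 4** *If $Y\in\mathcal H_n$, then $\Delta Y=-\lambda_nY$, where $\lambda_n=n(n+D-2)$.*

**Proof:** Expanding the squares gives $\Delta=|x|^2\sum_j\partial_j^2-\mathcal E(\mathcal E+D-2)$, where $\mathcal E=\sum_jx_j\partial_j$. For a monomial $q$ of degree $n$ we have $\mathcal Eq=nq$, so on $\mathbb S$ we get $\Delta q+\lambda_nq=\sum_j\partial_j^2q\in\mathcal P_{n-1}$. Apply Lemma 3. □

So $\mathcal H_n$ is the usual space of **spherical harmonics** of degree $n$, and our expansion will be the one used in [7].

Define **convolution by $\eta$** by $Th=\Phi_h|_{\mathbb S}$. Its kernel $\eta(\langle\xi,s\rangle)$ is bounded and symmetric, so $T$ is symmetric on $L^2(\mathbb S)$ by Fubini's theorem.

**Proposition 5** (Eigenvalues of the convolution)

*For each $n\ge0$ there is a constant $A_n\ne0$ such that $TY=A_nY$ for all $Y\in\mathcal H_n$.*

**Proof:** Let $X$ and $G$ be standard Gaussian variables in $\mathbb R^D$ and $\mathbb R$ respectively. Define
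$$\psi(t)=\mathbb E\,\eta(t+G),\qquad A_n=\frac{\psi^{(n)}(0)}{\mathbb E|X|^{n+\alpha}}.$$
Since $\eta$ grows polynomially, $\psi$ is smooth, and the Gaussian integrals below may be differentiated under the integral sign, with the derivatives falling on the exponential factor.

**Claim 1:** *$TY=A_nY$ for all $Y\in\mathcal H_n$.*

For $\xi\in\mathbb S$ and $z\in\mathbb R^D$, completing the square gives
$$\mathbb E\bigl[\eta(\langle\xi,X\rangle)\,e^{\langle z,X\rangle}\bigr]
=e^{|z|^2/2}\,\mathbb E\,\eta(\langle\xi,X+z\rangle)
=e^{|z|^2/2}\,\psi(\langle\xi,z\rangle). \tag{2}$$
Let $q$ be a monomial of degree $n$, and apply $q(\partial_z)$ at $z=0$. The direction $X/|X|$ has law $\mathfrak L$ and is independent of $|X|$. So, by homogeneity, the left side of (2) becomes
$$\mathbb E\bigl[\eta(\langle\xi,X\rangle)\,q(X)\bigr]=\mathbb E|X|^{n+\alpha}\cdot Tq(\xi).$$
On the right side, use the product rule. The term in which all $n$ derivatives fall on $\psi$ is $\psi^{(n)}(0)\,q(\xi)$. Every other term is a polynomial in $\xi$ of degree less than $n$. Hence $Tq-A_nq\in\mathcal P_{n-1}$, and Lemma 3 applies. □ [Claim 1]

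**Claim 2:** *$\psi^{(n)}(0)\ne0$ for all $n\ge 0$.*

The function $w(\tau,t)=\mathbb E\,\eta(t+\sqrt\tau\,G)$ solves the heat equation $\partial_t^2w=2\partial_\tau w$ for $\tau>0$. By homogeneity, $w(\tau,t)=\tau^{\alpha/2}\psi(t/\sqrt\tau)$. At $\tau=1$ the equation therefore reads $\psi''=\alpha\psi-t\psi'$. Differentiating $n$ times at $t=0$ gives
$$\psi^{(n+2)}(0)=(\alpha-n)\,\psi^{(n)}(0). \tag{3}$$
The factor $\alpha-n$ never vanishes, because $\alpha$ is not an integer. The initial values are also nonzero:
$$\psi(0)=\mathbb E\,\eta(G)=-\mathbb E|G|^\alpha,\qquad 
\psi'(0)=\mathbb E[G\,\eta(G)]=-i\,\mathcal B_\alpha\,\mathbb E|G|^{\alpha+1}.$$
This proves Claim 2 and the proposition. □

**Remark:** The constants are easy to compute. Evaluate $T1$ and $Ts_1$ at $(1,0,\dots,0)$, and combine (3) with $\mathbb E|X|^{r+2}=(r+D)\,\mathbb E|X|^r$. This gives
$$A_0=-\int|s_1|^\alpha d\mathfrak L,\qquad A_1=-i\,\mathcal B_\alpha\int|s_1|^{\alpha+1}d\mathfrak L,\qquad A_{n+2}=\frac{\alpha-n}{n+\alpha+D}\,A_n .$$
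The recurrence agrees with the closed form in [3, (3.3)].

## 3 Spherical Fourier Series

Choose a real orthonormal basis $\{Y_{n,j}\}_j$ of $\mathcal H_n$, and set
$$\mathcal Z_n(s,\sigma)=\sum_jY_{n,j}(s)\,Y_{n,j}(\sigma).$$
This is the kernel of the orthogonal projection $\Pi_n$ onto $\mathcal H_n$. From now on, $\gamma$, $\mathbf g$, $F$ and $\gamma_n$ are as in Theorem 2.

**Theorem 6** (Deconvolution)

*For every $n\geq 0$ we have $\gamma_n=\Pi_n\gamma$. Hence Part 1 of Theorem 2 holds.*

**Proof:** We have $\mathbf g=T\gamma$. For $Y\in\mathcal H_n$, symmetry and Proposition 5 give
$$\int Y\,\mathbf g\,d\mathfrak L=\int (TY)\,\gamma\,d\mathfrak L=A_n\int Y\,\gamma\,d\mathfrak L .$$
Thus $\gamma_n=A_n^{-1}\Pi_n\mathbf g=\Pi_n\gamma$, which is real because $\gamma$ and $\mathcal Z_n$ are. Now use (1). □

## 4 Truncation Error and Convergence Rates

We first bound the error on the sphere, and then transfer the bound to $\mathbb R^D$.

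**Proposition 7** *If $\gamma\in C^{2M}(\mathbb S)$, then $\|\gamma-\gamma^{[N]}\|_2=o(N^{-2M})$.*

**Proof:** The function $f=\Delta^M\gamma$ is continuous, so it lies in $L^2(\mathbb S)$. By the symmetry of $\Delta$ and Corollary 4, $\Pi_nf=(-\lambda_n)^M\gamma_n$. Since $\lambda_n\ge N^2$ for $n>N$,
$$N^{4M}\|\gamma-\gamma^{[N]}\|_2^2=N^{4M}\sum_{n>N}\|\gamma_n\|_2^2\le\sum_{n>N}\|\Pi_nf\|_2^2\longrightarrow0.\qquad\square$$

Below, $C$ denotes constants that depend only on $D$, $\alpha$ and $\gamma$.

**Lemma 8** *There is $a>0$ such that every real $h$ with $\|h-\gamma\|_1\le a$ satisfies*
$$|e^{\Phi_h(\xi)}|\le e^{-a|\xi|^\alpha}\quad(\xi\in\mathbb R^D),\qquad\text{and}\qquad\|F_h-F\|_\infty\le C\|h-\gamma\|_1 .$$

**Proof:** We have $\gamma\ge0$, and $\gamma$ is not almost everywhere zero, because the law has a density. Hyperplanes meet $\mathbb S$ in null sets, so the continuous function $\xi\mapsto\int|\langle\xi,s\rangle|^\alpha\gamma(s)\,d\mathfrak L(s)$ is positive on $\mathbb S$. Let $2a$ be its minimum there. Then
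$$\operatorname{Re}\Phi_h(\xi)\le(-2a+\|h-\gamma\|_1)\,|\xi|^\alpha\le-a|\xi|^\alpha .$$
In particular $F_h$ is defined, and $F=F_\gamma$ by Fourier inversion. The inequality $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$ now gives
$$|e^{\Phi_h(\xi)}-e^{\Phi_\gamma(\xi)}|\le C\|h-\gamma\|_1\,|\xi|^\alpha e^{-a|\xi|^\alpha}.$$
Integrate over $\xi\in\mathbb R^D$. □

**Corollary 9** *Part 2 of Theorem 2 holds.*

**Proof:** Since $\|\gamma-\gamma^{[N]}\|_1\le\|\gamma-\gamma^{[N]}\|_2\to0$, Lemma 8 applies to $h=\gamma^{[N]}$ for all large $N$. With Proposition 7, it gives $\|F-F^{[N]}\|_\infty=o(N^{-2M})$. If the $F^{[N]}$ are probability densities, then
$$\|F-F^{[N]}\|_1=2\int_{\mathbb R^D}(F-F^{[N]})_+\,dx\longrightarrow0$$
by dominated convergence, because $(F-F^{[N]})_+\le F$. Finally, $\|\cdot\|_p\le\max(\|\cdot\|_1,\|\cdot\|_\infty)$. □

This completes the proof of the theorem of [7]. The rest of the section treats partial sums that change sign.

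**Example:** (Negative partial sums on $\mathbb S^1$)

Let $a_k=e^{-3^k}$, and consider the smooth nonnegative function
$$\gamma(\theta)=\sum_{k\ge1}a_k\bigl(1-\cos(3^k\theta)\bigr)^2 .$$
Since $(1-\cos x)^2=\frac32-2\cos x+\frac12\cos2x$, for every $N=3^k$ we have
$$\gamma^{[N]}(0)=-\tfrac12a_k+\tfrac32\sum_{j>k}a_j<0 .$$
For such $N$, the function $\exp\Phi_{\gamma^{[N]}}$ is not a characteristic function. If it were, homogeneity would make the law $\alpha$-stable with $\mu=0$ and some spectral measure $\Gamma'\ge0$. The computation in Theorem 6 would then give $\int Y\,d\Gamma'=\int Y\gamma^{[N]}d\mathfrak L$ for all $Y\in\mathcal H_n$ and all $n$. Hence $\Gamma'=\gamma^{[N]}\mathfrak L$, a contradiction.

**Lemma 10** *Let $a$ be as in Lemma 8. For real $h$ with $\|h-\gamma\|_1\le a$, we have $\|F_h-F\|_1\le C\|h-\gamma\|_1$.*

**Proof:** Let $\epsilon=0$ if $\alpha<1$, and $\epsilon=1$ if $\alpha>1$. We use the classical integral [10, Lemma 14.11]
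$$\int_0^\infty(e^{ir}-1-i\epsilon r)\,r^{-1-\alpha}dr=k_\alpha e^{-i\pi\alpha/2},$$
where $k_\alpha\neq 0$ is the value of Euler's gamma function at $-\alpha$. By scaling and conjugation,
$$\eta(t)=c\int_0^\infty(e^{-irt}-1+i\epsilon rt)\,r^{-1-\alpha}dr,\qquad c=\frac{-1}{k_\alpha\cos(\pi\alpha/2)} .$$
Split $\eta=u+v$, where $v(t)=c\int_1^\infty e^{-irt}r^{-1-\alpha}dr$, and split $\Phi_h=U_h+V_h$ accordingly. Both parts are linear in $h$. Write $\delta=\|h-\gamma\|_1$.

**Large jumps.** We have $V_h(\xi)=\int e^{i\langle\xi,x\rangle}d\nu_h(x)$, where $\nu_h$ is the image of $c\,r^{-1-\alpha}h(s)\,dr\,d\mathfrak L(s)$ on $(1,\infty)\times\mathbb S$ under $(r,s)\mapsto-rs$. In total variation, $\|\nu_h\|\le |c|\,\|h\|_1/\alpha$. Thus $e^{V_h}$ is the Fourier transform of the finite signed measure $J_h=\sum_{k\ge0}\nu_h^{*k}/k!$. Put $R=|c|(\|\gamma\|_1+a)/\alpha$. Then $\|\nu_h^{*k}-\nu_\gamma^{*k}\|\le kR^{k-1}\|\nu_{h-\gamma}\|$, so
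$$\|J_h\|\le C,\qquad\|J_h-J_\gamma\|\le C\delta. \tag{4}$$

**Small jumps.** Up to an affine function, $u(t)$ equals $c\int_0^1(e^{-irt}-1+i\epsilon rt)\,r^{-1-\alpha}dr$. So $u$ is smooth, and each of its derivatives of order at least $2$ is bounded. Hence, for every multi-index $\beta$ and every $f\in L^1(\mathbb S)$,
$$|\partial^\beta U_f(\xi)|\le C_\beta\|f\|_1(1+|\xi|^2).$$
Also $|e^{U_h(\xi)}|\le e^{R}e^{-a|\xi|^\alpha}$, by Lemma 8 and the bound $|V_h|\le R$. The same holds with $h$ replaced by any point of the segment from $\gamma$ to $h$. Differentiating $e^{U_\gamma}$ and the identity
$$e^{U_h}-e^{U_\gamma}=U_{h-\gamma}\int_0^1e^{U_{\gamma+\tau(h-\gamma)}}\,d\tau,$$
we obtain $\|\partial^\beta e^{U_\gamma}\|_1\le C_\beta$ and $\|\partial^\beta(e^{U_h}-e^{U_\gamma})\|_1\le C_\beta\delta$. Let $K_h$ be the inverse Fourier transform of $e^{U_h}$. The bounds with $|\beta|\le2D$ show that $(1+|x|^2)^D|K_\gamma(x)|\le C$ and $(1+|x|^2)^D|K_h(x)-K_\gamma(x)|\le C\delta$. Therefore
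$$\|K_\gamma\|_1\le C,\qquad\|K_h-K_\gamma\|_1\le C\delta. \tag{5}$$

Finally, $e^{\Phi_h}=e^{U_h}e^{V_h}$ gives $F_h=K_h*J_h$, so
$$F_h-F=(K_h-K_\gamma)*J_h+K_\gamma*(J_h-J_\gamma).$$
By (4) and (5), this has $L^1$ norm at most $C\delta$. □

**Corollary 11** *Part 3 of Theorem 2 holds.*

**Proof:** By Lemmas 8 and 10, $\|F-F^{[N]}\|_p\le C\|\gamma-\gamma^{[N]}\|_2$ for all $p\in[1,\infty]$ and all large $N$. Apply Proposition 7. □

**Remark:** If the approximation must be a probability law, replace $\gamma^{[N]}$ by its positive part. Since $\gamma\ge0$, this does not increase the distance to $\gamma$. The resulting stable densities therefore obey the same bound in every $L^p$.

## Conclusion

For $\alpha\in(0,2)$ with $\alpha\neq1$, the recovery of an $L^2$ spectral density rests on two properties of the kernel $\eta(\langle\xi,s\rangle)$. Homogeneity makes the convolution triangular on polynomials, by (2), and yields the recurrence (3), which keeps its diagonal entries nonzero. Symmetry then makes it diagonal. When the spectral density is of class $C^{2M}$, the truncated series approximates the stable density to within $o(N^{-2M})$ in every $L^p$, $1\le p\le\infty$, even if the partial sums change sign.

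## References

[1] D. Bakry. Symmetric diffusions with polynomial eigenvectors. arXiv:1403.7468, 2014.

[2] T. Byczkowski, J. P. Nolan and B. Rajput. Approximation of multidimensional stable densities. *Journal of Multivariate Analysis*, 46:13–31, 1993.

[3] Z. Chi. Spherical harmonic analysis for multivariate stable distributions. arXiv:2010.04793, 2020.

[4] P. Diaconis, K. Khare and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23:151–178, 2008.

[5] Y.-H. Lin. Recovering stable kernels from exterior measurements. arXiv:2606.06427, 2026.

[6] G. Ólafsson, A. Pasquale and B. Rubin. Analytic and group-theoretic aspects of the cosine transform. *Contemporary Mathematics*, 598:167–188, 2013.

[7] M. Pivato and L. Seco. Estimating the spectral measure of a multivariate stable distribution via spherical harmonic analysis. *Journal of Multivariate Analysis*, 87:219–240, 2003. Numbering follows the preprint of December 13, 2002.

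[8] B. Rubin. The Fourier transform approach to inversion of $\lambda$-cosine and Funk transforms on the unit sphere. arXiv:2005.03607, 2020.

[9] G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman and Hall, New York, 1994.

[10] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, Cambridge, 1999.

[11] R. L. Schilling, P. Sztonyk and J. Wang. Coupling property and gradient estimates of Lévy processes via the symbol. *Bernoulli*, 18:1128–1149, 2012.

[12] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton, 1970.
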